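# A threshold for clause learning on random instances of the Hospitals / Residents problem with Couples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hospitals / Residents problem with Couples (HRC) a stable matching may fail to exist. Manlove, McBride and Trimble proposed computing a largest matching among those with fewest blocking pairs. They solved small random instances and asked how their models could be scaled up. We study this question for clause learning, the method behind their constraint solver. Our markets are uniformly random, with $n$ hospitals, fixed capacities and list lengths, and fixed densities of single residents and couples. Each couple lists disjoint random pairs of hospitals. We model a solver by resolution over local variables and constraints, together with bounds on the two objectives.

For all densities outside a set of measure zero, an explicit recursion separates two cases. In the first, an optimal matching can be found and certified in polynomial time, with any prescribed probability below 1. In the second, with high probability every such certificate has size $2^{\Omega(n)}$, whatever search heuristics are used. Every positive density of couples falls into the second case once the couples' lists exceed a constant length. In that case, minimising blocking pairs alone also takes exponential time for chronological backtracking with random value selection, even with learning and restarts.

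## 1 Introduction

**The Hospitals / Residents problem with Couples.** Clearing houses for junior doctors assign residents to hospitals on the basis of preference lists. In an instance of HRC, each single resident ranks some hospitals and each couple ranks some ordered pairs of hospitals. Each hospital has a capacity and ranks its applicants. We call a single resident or a couple an *agent*, and an entry of its list an *option*. A *matching* gives each agent at most one option and respects the capacities. Its *size* is the number of residents assigned.

In our instances no hospital occurs twice in an agent's list. The stability definition of McDermid and Manlove [16] then takes a simple form. An agent and an option are a *blocking pair* if the agent is unassigned or prefers that option, and each hospital in the option has a free post or prefers the resident concerned to one of its assignees. A matching without blocking pairs is *stable*. Without couples a stable matching always exists [12]. With couples it need not [21], and deciding existence is NP-complete [20].

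**Most-stable matchings.** A *most-stable* matching has the minimum number of blocking pairs, and MIN BP HRC is the problem of finding one. We call a most-stable matching of maximum size *optimal*.

Manlove, McBride and Trimble [15] gave an Integer Programming (IP) model for optimal matchings. They also gave a Constraint Programming (CP) model for MIN BP HRC, which they solved by lazy clause generation. On 28,000 random instances with at most 150 residents, two blocking pairs always sufficed. However, 14 instances took more than half of the total CP time without presolving, and the slowest of them had a stable matching. The authors suggested variable and value ordering heuristics as a route to larger instances.

**Contribution of this work.** We show that there is a threshold beyond which no such heuristic avoids exponential running time. Section 2 defines a uniform random market with bounded lists for the agents. It also defines a resolution system that captures clause learning on local models such as that of [15].

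Section 3 gives a recursion in two variables that describes the effect of presolving. Outside a null set of densities, it decides between polynomial and exponential behaviour (Theorem 4).

- If presolving leaves a vanishing fraction of the market undecided, an optimal matching and a certificate of optimality can be computed in polynomial time, with probability as close to 1 as desired.
- Otherwise, with high probability every certificate in our system is exponentially long.

The second case arises for every positive density of couples, even with many surplus posts, if the couples' lists have a large enough constant length (Proposition 3). For solvers that choose values at random and backtrack chronologically, the lower bound holds without the size objective (Theorem 5). These results are unconditional. They do not cover solvers that use linear programming.

**Related work.** Kojima et al. [14] and Ashlagi et al. [5] proved that certain large random markets with sublinearly many couples have a stable matching with high probability. The latter also showed that this can fail with linearly many couples. Exact methods have been studied experimentally through SAT [11] and IP, most recently by Wu et al. [22]. Csáji et al. [10] gave tractable cases and worst-case inapproximability results. Csáji [9] proved PPAD-hardness when capacities may be adjusted. We know of no earlier lower bound for a class of exact solvers on random HRC instances. For stable marriage, the connection between propagation and preference list reduction is due to Gent et al. [13].

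Resolution lower bounds for random formulas begin with Chvátal and Szemerédi [8]. Closest to our work are Achlioptas et al. [1] and Molloy and Salavatipour [17]. For independently drawn constraints, they showed that subcritical chains of implications lead to exponential lower bounds. We use that principle, together with closures in the style of [3], the removal of wide clauses [7], and the game view of resolution [6]. Search with random values was analysed in [2].

Two further difficulties arise here. The constraints that survive presolving are dependent, and all the local constraints can be satisfied at once. We handle the first by counting only on the limiting tree. For the second, we start from an optimal matching and move away from it while preserving local consistency.

## 2 Random instances and certificates for MIN BP HRC

**The random market.** Fix integers $c,\alpha\ge1$ and $\beta\ge2$, and reals $\sigma\ge0$ and $\rho>0$.

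**Definition 1.** The random market has $n$ hospitals of capacity $c$, $\lfloor\sigma n\rfloor$ single residents and $\lfloor\rho n\rfloor$ couples. Each single resident lists a uniformly random sequence of $\alpha$ distinct hospitals. Each couple draws a uniformly random sequence of $2\beta$ distinct hospitals and lists them as $\beta$ pairs. Every application has a uniform score in $[0,1]$, and hospitals prefer lower scores. All these draws are independent.

Let $G$ be the bipartite graph whose nodes are the agents and hospitals and whose edges are the applications. An option is thus a set of one or two edges. Write $N_r(K)$ for the set of nodes within distance $r$ of $K$. Put $\ell=\max\{\alpha,2\beta\}$ and $d=\sigma\alpha+2\rho\beta$. The abbreviation *whp* means with probability tending to 1 as $n\to\infty$.

**Variables and constraints.** The *state* of an agent consists of its *choice*, which is an option or nothing, and a set of *flagged* options. Flags correspond to the blocking pair indicators of [15]. A *configuration* gives a state to every agent, and its size is the number of chosen edges. An edge is *available* if fewer than $c$ better edges at its hospital are chosen.

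Each node has one constraint.

- At a hospital, at most $c$ edges are chosen.
- At an agent, every option that is preferred to its choice and consists of available edges is flagged.

A configuration need not satisfy these constraints. The configuration *of a matching* flags exactly its blocking pairs.

Fix a radius $R\ge2$. A *variable* has a *home* node $v$ and is an arbitrary Boolean function of the states of the agents in $Y_v=N_R(v)$. It is *unary* if its home is an agent and it depends only on that agent's state. A clause is *separable* if all its variables are unary.

**Definition 2.** The axioms of $\mathcal P(k,s)$ are the following clauses.

- *Local axioms.* For some node $w$, all homes of the clause lie in $N_R(w)$, and the clause holds in every configuration satisfying the constraints of the nodes in $N_R(w)$.
- *Objective axioms.* The clause is separable and holds in every configuration with at most $k$ flags and size at least $s$.

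Suppose that an optimal matching has $k$ blocking pairs and size $s$. A *certificate* consists of resolution refutations of $\mathcal P(k,s+1)$ and, if $k\ge1$, of $\mathcal P(k-1,0)$. Its size is its number of clauses.

A lazy clause generation solver explains each propagation by a clause implied by one constraint, and learns resolvents of these explanations [18]. In the CP model of [15], the positions, indicators and reified sums are described by variables in our sense, for a small constant $R$. Explanations of that model's constraints are local axioms. Explanations of linear bounds on the objectives are objective axioms.

A run that proves optimality therefore yields a certificate of size polynomial in its running time, regardless of how it branches, learns or restarts. The definition does not include cutting planes, global matching propagators, or new variables for partial sums of the objectives.

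## 3 Complexity results for random instances

Write $\mathrm{Po}(\lambda)$ for a Poisson variable of mean $\lambda$, and define
$$f(y)=\sum_{j=0}^{\alpha-1}(1-y)^j,\qquad g(y)=\sum_{j=0}^{\beta-1}(1-y^2)^j,\qquad \Lambda(x,y)=\sigma f(y)+2\rho x\,g(y),$$
$$\varphi(\lambda)=\int_0^1\Pr[\mathrm{Po}(\lambda t)<c]\,dt,\qquad \Psi(u,v)=\bigl(\varphi(\Lambda(v,u)),\ \varphi(\Lambda(u,v))\bigr).$$
The Poisson description of acceptance probabilities also appears, for markets without couples, in [4].

Iterate $\Psi$ from $(0,1)$. The first coordinate increases and the second decreases, to a limit $(u_*,v_*)$ with $0<u_*\le v_*<1$. Presolving shows that a fraction $u_*$ of the applications would be accepted and that a fraction $1-v_*$ would be refused.

Let $J$ be the matrix of absolute values of the partial derivatives of $\Psi$ at $(u_*,v_*)$, and let $\theta$ be its spectral radius. The following is proved in Appendix F.

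**Proposition 3.**

(a) For fixed $c,\alpha,\beta$, we have $\theta<1$ for all $(\sigma,\rho)$ outside a set of Lebesgue measure zero.

(b) For fixed $c,\alpha,\beta,\sigma$ and all sufficiently small $\rho$, we have $\theta<1$ and $u_*=v_*$.

(c) For fixed $c,\alpha,\sigma,\rho$ and all sufficiently large $\beta$, we have $\theta<1$ and $u_*<v_*$.

We can now state the main result.

**Theorem 4.** *Consider the market of Definition 1, fix $R\ge2$, and suppose that $\theta<1$.*

*(a) If $u_*=v_*$, then for every $\varepsilon>0$ there is $C$ such that, for all large $n$, with probability at least $1-\varepsilon$ an optimal matching and a certificate can be computed in time $n^C$.*

*(b) If $u_*<v_*$, then there is $\delta>0$ such that whp every certificate has size at least $2^{\delta n}$.*

As a numerical illustration, take $c=10$, $\sigma=8$ and $\rho=1$, the proportions of Experiment 1 in [15]. With $\alpha=4$ and $\beta=16$, iteration gives $u_*\approx0.25$, $v_*\approx0.89$ and $\theta\approx0.6$. The generator of [15] also varies popularity and capacity, so its distribution differs from ours.

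We next drop the size objective. Let $k$ be the minimum number of blocking pairs. A *random-value search* holds a store of clauses and a stack of literals, both initially empty. At each step it does one of the following, selected by an arbitrary rule.

- It stores an axiom of $\mathcal P(k,0)$ or a resolvent of stored clauses.
- It *decides*: it selects a variable and pushes it with a uniformly random sign.
- It *propagates*: it pushes a literal $l$, provided that some stored clause consists of $l$ and negations of stacked literals.
- It removes the last decision and all later literals, provided that some stored clause consists of negations of stacked literals.
- It *restarts* by emptying the stack.

The search succeeds when the stacked literals hold in the configuration of a most-stable matching and the unary ones determine every agent's choice.

**Theorem 5.** *Under the hypotheses of Theorem 4(b) there is $\delta>0$ such that whp one of the following holds.*

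*(i) We have $k\ge1$, and every refutation of $\mathcal P(k-1,0)$ has size at least $2^{\delta n}$.*

*(ii) Every random-value search has probability at most $2^{-\delta n}$ of succeeding within $2^{\delta n}$ steps.*

Both lower bounds come from the next lemma.

**Lemma 6.** *Under the hypotheses of Theorem 4(b) there is $\delta>0$ with the following properties.*

*(i) Whp the following holds for every matching $M$ with at most $\delta n$ blocking pairs and every set $U$ of at most $\delta n$ unit clauses true in its configuration. Take any refutation of size less than $2^{\delta n}$ from local axioms, $U$ and a set $\mathcal S$ of separable clauses. Then some clause of $\mathcal S$ is false in a configuration that has the flags of $M$ and is larger than $M$.*

*(ii) For each fixed $\delta'>0$, whp no $\mathcal P(k',0)$ with $k'\ge\delta'n$ has a refutation of size less than $2^{\delta n}$.*

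*Proof of Theorem 4(b).* Let $M$ be optimal, with $k$ blocking pairs and size $s$. If $k\le\delta n$, apply (i) with $U=\emptyset$ and with $\mathcal S$ the objective axioms of $\mathcal P(k,s+1)$. These all hold in every larger configuration with the flags of $M$, so no short refutation exists. If $k>\delta n$, apply (ii) to $k'=k-1$ with $\delta'=\delta/2$. ∎

Appendices A to D prove Lemma 6 and Theorem 5. Appendix E proves Theorem 4(a).

## 4 Concluding remarks

In the uniform random market, and for almost all densities, presolving determines the cost of certifying an optimal matching by local clause learning. If it leaves a positive fraction of the market undecided, ordering heuristics cannot prevent exponential growth. A faster solver then needs a different kind of inference.

It remains open whether linear programming supplies such inference, which would matter for the IP model of [15]. We have also not shown that, with probability bounded away from zero, the market has no stable matching and no short refutation of $\mathcal P(0,0)$. Finally, it would be interesting to treat unequal popularity and couples whose options share hospitals.

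## Appendix A Presolving and the local structure of the market

**Messages.** Each edge $e$ carries two bits. The hospital sends $a_e$, saying whether it would accept. The agent sends $o_e$, saying whether it would come. Their *equations* are as follows.

**(H)** $a_e=1$ if and only if fewer than $c$ better edges $e'$ at the same hospital have $o_{e'}=1$.

**(A)** $o_e=1$ if and only if the other edge of the option containing $e$, if any, has $a=1$, and every earlier option of the agent contains an edge with $a=0$.

The message leaving a node along $e$ does not depend on the message arriving along $e$. It is monotone or antitone in each of the other arriving messages.

The *decoded choice* of an agent is its first option with $a=1$ on all edges, or nothing if there is none. Let $x_e$ indicate whether $e$ is chosen.

**Lemma 7.**

(a) If (A) holds at an agent that makes its decoded choice, then $x_e=a_eo_e$ on its edges.

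(b) If (H) holds at a hospital and $x_e\le a_eo_e$ on its edges, then its constraint holds. If equality holds on all its edges, then $a_e=1$ exactly when $e$ is available.

(c) Let $M$ be a matching and let $B$ be a set of agents containing all those in blocking pairs. Define *canonical messages* by letting $a_e$ indicate availability, putting $o_e=x_e$ at agents in $B$, and using (A) at the other agents. Then agents outside $B$ make their decoded choices, $x_e=a_eo_e$ everywhere, and (H) holds everywhere.

*Proof.* Part (a) is immediate. In (b), the edges with $a_eo_e=1$ are the best $c$ edges with $o_e=1$, or all of them if there are fewer. Both claims follow.

In (c), chosen edges are available, and no agent outside $B$ prefers an available option. This gives the first two claims. If $a_e=1$, all better edges are available, so $o=x$ on them. If $a_e=0$, then $c$ better edges have $x=o=1$. Hence (H) holds. ∎

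**Domains.** Give each message the domain $D_0=\{0,1\}$. Let its domain $D_{t+1}$ be the set of values of its equation when the arguments range over their domains $D_t$. This is what we mean by presolving. Domains decrease with $t$ to limits $D_\infty$. By induction, a canonical message sent by a node at distance at least $t$ from $B$ lies in $D_t$.

We work with $D=D_T$ for a large constant $T$. Every equation maps arguments in $D$ to a value in $D$. A node is *settled* if $D_{T+1}=D_T$ for all messages that it sends. At a settled node, every value in the domain of an outgoing message is produced by some arguments in $D$.

**The limiting tree.** Let $\mathcal T$ be the following random tree. A hospital has $\mathrm{Po}(d)$ children, and edge scores are independent and uniform. A child of a hospital is entered through any given application of a single resident with probability $\sigma/d$, and through any given application of a couple with probability $\rho/d$. Its other applications lead to new hospitals. The root is a hospital, single resident or couple with probabilities proportional to $1,\sigma,\rho$.

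Explore $G$ by revealing the edges and list of one node at a time. A step taken after $j$ nodes have been seen can be coupled with the corresponding step in $\mathcal T$, without meeting an old node, except with probability $O(j/n)$. We use three standard facts.

**(F1)** The fraction of nodes with a given property of their radius-$r$ neighbourhood, including preferences, converges in probability to its probability at the root of $\mathcal T$.

**(F2)** For all $r$ and $\varepsilon>0$ there is $\delta>0$ such that whp $|N_r(K)|\le\varepsilon n$ whenever $|K|\le\delta n$.

**(F3)** For every $\zeta>0$ there is $\varepsilon>0$ such that whp every set $W$ of at most $\varepsilon n$ nodes spans at most $(1+\zeta)|W|$ edges.

For (F1), apply the coupling to one and to two roots and use Chebyshev's inequality. For (F2), choose $b$ so that few nodes $v$ have $|N_{2r}(v)|>b$. At most $b|K|$ other nodes lie in $N_r(K)$. For (F3), any $m$ specified edges are present with probability at most $(\ell/n)^m$. The expected number of violating sets of size $j$ is therefore at most $(C(j/n)^\zeta)^j$.

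By (F1), only $o(n)$ nodes are within bounded distance of a cycle of bounded length. Also, the fraction of unsettled nodes is whp as small as we wish when $T$ is large, because each domain in $\mathcal T$ is eventually constant.

Consider messages directed towards the root of $\mathcal T$. Suppose that the domain of an $a$-message has minimum 1 with probability $u$ and maximum 1 with probability $v$. By (A), the scores of the child edges of a hospital whose $o$-domain has minimum 1 form a Poisson process of rate $\Lambda(u,v)$. For maximum 1 the rate is $\Lambda(v,u)$. By (H), two rounds of presolving therefore apply $\Psi$.

The limiting probabilities are thus $u_*$ and $v_*$. We write $\lambda^-=\Lambda(u_*,v_*)$ and $\lambda^+=\Lambda(v_*,u_*)$ for the limiting rates.

## Appendix B Chains of implications

Throughout Appendices B to D we assume that $\theta<1$.

A *segment* is a sequence $e_0,v_1,e_1,\dots,v_L,e_L$ of distinct edges and nodes, with $L\ge1$ and consecutive terms incident. The other edges at its nodes are *side edges*. Direct the segment from $e_0$ to $e_L$, and choose values in $D$ for the messages arriving on side edges. The equations then give a map from the bit entering on $e_0$ to the bit leaving on $e_L$. Let $\mathcal F$ be the set of maps obtained in this way. By monotonicity, $\mathcal F$ contains at most one nonconstant map.

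The directed segment is *rigid* if $\mathcal F$ contains a nonconstant map but does not contain both constant maps. Every subsegment of a rigid segment is rigid. Indeed, every part has a nonconstant map, so if one part had both constants then the whole segment would too. An undirected segment is called rigid if it is rigid in some direction.

A segment is *flexible* if its nodes can be split into two nonempty consecutive parts, neither of which is rigid when directed away from the split.

**Lemma 8.**

(a) Take a flexible segment of settled nodes, and values in $D$ for the four messages on its end edges. Treating the side edges as distinct, these values extend to values in $D$ that satisfy the equations at all its nodes.

(b) If a segment does not contain $q$ node-disjoint flexible segments, then deleting at most $2q$ nodes leaves only rigid segments. For a segment that is not flexible, one node suffices.

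*Proof.* (a) Consider one of the two parts, directed outwards. Since its nodes are settled, the prescribed outgoing bit is a value of some map in $\mathcal F$. As the part is not rigid, either all its maps are constant or both constants occur. So some choice of side inputs forces this bit.

Make such a choice in both parts. Compute the messages along the segment in each direction from the prescribed incoming bits, and then the outgoing side messages. All these values lie in $D$.

(b) Suppose first that the segment is not flexible. Let $j\le L-1$ be maximal such that $v_j,\dots,v_1$ is rigid in that direction, with $j=0$ if there is none. If $j<L-1$, the split after $v_{j+1}$ shows that $v_{j+2},\dots,v_L$ is rigid. In either case delete $v_{j+1}$.

In general, repeatedly delete the last node of the shortest flexible initial segment and continue after it. This happens at most $q-1$ times and leaves at most $q$ segments, none of them flexible. ∎

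A subtree $S$ is *$\eta$-thin* if at most $\eta|S|$ of its nodes can be marked so that every unmarked node has degree 2 in $S$ and every maximal unmarked path forms a rigid segment.

**Lemma 9.** There is $\eta>0$ with the following property. For every $\varepsilon>0$, all large $m$, and then all large $T$, whp at most $\varepsilon n$ nodes lie in an $\eta$-thin tree with between $m$ and $4m$ nodes.

*Proof.* We first work on $\mathcal T$ with the domains $D_\infty$.

In a rigid directed segment, the incoming domain $\{0,1\}$ produces $\{0,1\}$ on every edge of the segment. Some singleton incoming domain produces a singleton at the end, and hence on every edge. So at each node, fixing the incoming bit fixes an outgoing bit that was previously undecided. We count such events.

At a hospital, fixing $o_{e'}=0$ newly fixes $a_e=1$ precisely when $e'$ is better than $e$ and exactly $c-1$ other better edges can have $o=1$. Given one of the two edges, the expected number of choices for the other is
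$$d\iint_{0<s<t<1}\Pr[\mathrm{Po}(\lambda^+t)=c-1]\,ds\,dt=d\,|\varphi'(\lambda^+)|.$$
For $o_{e'}=1$ fixing $a_e=0$, the corresponding number is $d|\varphi'(\lambda^-)|$.

At an agent, the maximum of an $o$-domain equals 1 with probability $\Lambda(v_*,u_*)/d$, and its minimum equals 1 with probability $\Lambda(u_*,v_*)/d$. Each is a Boolean function of independent endpoints of the incoming domains, monotone or antitone in each. The expected numbers of pivotal inputs are therefore the absolute partial derivatives of these two expressions. These counts are sums over ordered pairs of applications, so they are the same whichever of the two edges is used to enter the agent.

The product of the hospital matrix and the agent matrix is $J$. Along a descending path, the events at different nodes are independent. They use disjoint side subtrees, an edge's score matters only at its hospital, and its position in a list matters only at its agent. Since $J$ has positive entries, the expected number of descending rigid segments with $L$ nodes starting at a given edge is at most $C\theta^{L/2}$. This covers both directions of rigidity. The subtree below the last edge is independent of the rigidity of the segment.

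Choose $z>1$ with $z\sqrt\theta<1$, and put $A=1+\sum_{L\ge1}C(z\sqrt\theta)^L$. Give a marked subtree with $j$ marks the weight $z^{|S|}y^j$. A branch below an edge consists of a possibly empty rigid segment, then a marked node, then any set of branches below that node.

Let $g_h$ be the expected total weight of branches with at most $h$ marks on any descending path, maximised over the two kinds of starting edge. Then $g_0=0$ and
$$g_{h+1}\le Azy\max\{e^{dg_h},(1+g_h)^\ell\}.$$
For a sufficiently small $y\in(0,1)$, all $g_h$ are at most 1. So the expected total weight of such trees with a marked root is finite.

Choose $\eta>0$ with $zy^\eta>1$. An $\eta$-thin tree that contains the root and has at least $m$ nodes has weight at least $y(zy^\eta)^m$ once the root is marked. The probability that such a tree exists therefore tends to 0 as $m\to\infty$.

For fixed $m$, the domains $D_T$ and $D_\infty$ agree within distance $4m+1$ of the root with probability tending to 1 as $T\to\infty$. Now apply (F1). ∎

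From now on, *thin* means $\eta$-thin for this $\eta$.

## Appendix C Closures

In this appendix, each statement holds whp for every sufficiently large fixed $T$. The other constants do not depend on $T$.

Call a set $W\supseteq K$ of nodes *$q$-tight over $K$* if both of the following hold, with degrees and segments taken in $G[W]$.

- Every node of $W\setminus K$ has degree at least 2.
- No path of degree-2 nodes of $W\setminus K$ contains $q$ node-disjoint flexible segments.

If $W$ and $W'$ are $q$-tight over $K$ and $K'$, then $W\cup W'$ is $q$-tight over $K\cup K'$. To see this, take a path of degree-2 nodes of the union that avoids $K\cup K'$. If one of its nodes lies in $W$, then both its neighbours do. So the whole path lies in $W$, with the same degrees.

**Lemma 10.** For each $q$ there is $\varepsilon_q>0$ such that, for every $\varepsilon>0$, there is $\delta>0$ with the following property. If $|K|\le\delta n$, then no $q$-tight set over $K$ has size in $[\varepsilon n,\varepsilon_qn]$.

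*Proof.* Put $\zeta=\min\{1,\eta/(100(2q+1))\}$ and take $\varepsilon_q$ from (F3). Given $\varepsilon$, we choose $m$ large and then $\delta$ small. Suppose that $W$ is a counterexample with $w$ nodes and edge set $E$. Then
$$w-|K|\le|E|\le(1+\zeta)w.$$

A component of $G[W]$ with fewer than $m$ edges contains a node of $K$ or a short cycle. Such components have at most $m\delta n+o(n)$ edges in total. Call the other components large.

Mark the nodes of $K$, the nodes of degree at least 3, and one node in each large component that is a cycle. Since $\sum_{v\in W}(\deg v-2)\le2\zeta w$, at most $2\zeta w+3|K|+w/m$ nodes are marked. Their degrees sum to at most
$$\Sigma=6\zeta w+6|K|+2w/m.$$
The unmarked nodes of the large components form at most $\Sigma/2$ paths. By Lemma 8(b), marking at most $2q$ further nodes on each leaves rigid segments. The marked nodes now have total degree at most $(2q+1)\Sigma$.

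Partition the edges of each large component into connected pieces with between $m$ and $3m$ edges. To do so, split nodes to obtain a tree, and repeatedly cut off between $m$ and $2m$ edges while keeping the remainder connected. Pieces containing a cycle have $o(n)$ edges in total.

In each remaining piece, also mark its leaves. Suppose that its previously marked nodes have total degree $\Delta$ in the piece. Then it has at most $2+\Delta$ leaves, and so at most $2+2\Delta$ marks. A piece that is not thin has more than $\eta$ marks per edge. Hence these pieces have at most
$$\frac{4w/m+2(2q+1)\Sigma}{\eta}\le\frac w4$$
edges, when $m$ is large and $\delta$ is small.

Every edge has an end of degree at most $\ell$ in $G$. So by Lemma 9, the thin pieces have at most $\varepsilon n/4$ edges when $m$ is large. Finally take $(m+1)\delta\le\varepsilon/4$. Adding the bounds gives $w\le|E|+|K|\le3w/4+o(n)$, a contradiction. ∎

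Let $\delta_1\le\varepsilon_1/2$ be given by Lemma 10 for $q=1$ and $\varepsilon=\varepsilon_1/2$. For $|K|\le\delta_1n$, define the *closure* $\overline K$ as the union of all 1-tight sets over $K$ with at most $\varepsilon_1n$ nodes.

Each of these sets has fewer than $\varepsilon_1n/2$ nodes, so the union of two is again one of them. Thus $\overline K$ is the largest of them. Similarly, $K\subseteq K'$ implies $\overline K\subseteq\overline{K'}$. By Lemma 10, $|\overline K|/n$ is arbitrarily small when $|K|/n$ is small and $T$ is large.

A *solution on $W$* assigns values in $D$ to both messages on every edge incident with $W$, so that the equations at all nodes of $W$ hold.

**Lemma 11.** Let $K\subseteq K'$ with $|K'|\le\delta_1n$, and suppose that $K$ contains all unsettled nodes. Assign the messages on the edges incident with $\overline K$, using values in $D$ on the edges leaving $\overline K$. This assignment extends to one that is a solution on $\overline{K'}\setminus\overline K$.

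*Proof.* Starting from $\overline{K'}$, repeatedly remove a node outside $K$ of degree at most 1, or a flexible segment of degree-2 nodes outside $K$. No node of $\overline K$ is removed, by the argument used above for unions. The final set is 1-tight over $K$, so it equals $\overline K$.

Restore the removed parts in reverse order. A single node has at most one edge already assigned, and its equations can be satisfied because it is settled. A segment has only its end edges already assigned, so Lemma 8(a) applies. ∎

Call a node $v$ *free for $K$* if $Y_v$ induces a tree, is disjoint from and not adjacent to $\overline K$, and satisfies $\overline{K\cup Y_v}=\overline K\cup Y_v$. An assignment on $\overline K$ can then be combined with any solution on $Y_v$.

**Lemma 12.** For every $\gamma>0$ there are $b$ and $\delta_2\in(0,\delta_1/2]$ such that, whenever $|K|\le\delta_2n$, all but $\gamma n/2$ nodes $v$ are free for $K$ and have $|Y_v|\le b$.

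*Proof.* We choose constants in the following order.

1. Choose $b$ so that at most $\gamma n/6$ nodes have $|Y_v|>b$, and put $q=2b+1$.
2. By Lemma 9 and (F2), choose $L\ge3/\eta$ so that at most $\gamma n/6$ balls $Y_v$ meet a thin tree with $L$ nodes.
3. Choose $\varepsilon\le\varepsilon_q/2$ so that $|N_{L+R}(Z)|\le\gamma n/6$ whenever $|Z|\le\varepsilon n$.
4. Choose $\delta_2\le\delta_1/2$ so that Lemma 10 holds with $2\delta_2$ for this $\varepsilon$, both for 1 and for $q$.

Let $K^+$ be the union of all $q$-tight sets over $K$ with fewer than $\varepsilon n$ nodes. As before, $|K^+|<\varepsilon n$, and $\overline K\subseteq K^+$. For all but $\gamma n/2$ nodes $v$, the ball $Y=Y_v$ has at most $b$ nodes, meets no thin tree with $L$ nodes, and is at distance more than $L$ from $K^+$. We show that every such $v$ is free.

Let $W=\overline{K\cup Y}$, which has fewer than $\varepsilon n$ nodes. Repeatedly delete nodes outside $K$ of degree at most 1, leaving $W'$. The deleted nodes induce a forest, and each of its components has at most one edge to $W'$. The first node deleted from a component lies in $Y$, so there are at most $b$ components.

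Any flexible segment of degree-2 nodes in $W'\setminus K$ contains a node of $Y$ or a node that lost an edge. There are at most $2b$ such nodes. Hence $W'$ is $q$-tight over $K$, and $W'\subseteq K^+$.

It follows that all of $Y$ was deleted, and that the deleted forest is a single tree. Its nodes outside $Y$ have degree at least 2 in $G[W]$. If it has an edge to $W'$, it therefore consists of $Y$ and a path of at least $L$ degree-2 nodes leading to $W'$. This path contains no flexible segment. Its neighbour in $Y$ and its first $L-1$ nodes form a thin tree, since three marks suffice by Lemma 8(b). This contradicts the choice of $v$.

So the deleted tree is $Y$ and has no edge to $W'$. Then $W'$ is 1-tight over $K$, which gives $W'\subseteq\overline K\subseteq W\setminus Y=W'$. ∎

## Appendix D Proofs of the lower bounds

We now also assume that $u_*<v_*$.

### D.1 Undecided couples

A *switch* consists of three couples $i,j_2,j_3$ and two hospitals $h_2,h_3$, arranged as follows.

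- The first two options of $i$ are $\{e_1,e_2\}$ and $\{e_3,e_4\}$. The domain of $a_{e_1}$ is $\{0,1\}$ and that of $a_{e_4}$ is $\{1\}$.
- For $r=2,3$, the edge $e_r$ leads to $h_r$, which has exactly $c+1$ edges. Its best $c-1$ edges have $o$-domain $\{1\}$. Next comes $e_r$, and last comes an edge in the first option of $j_r$.
- That last edge has $a$-domain $\{0,1\}$. The other edge of its option has $a$-domain $\{1\}$, and all other edges of $j_r$ have $a$-domain $\{0\}$.

In any solution on these five nodes, $o_{e_2}=a_{e_1}$ and $o_{e_3}=1-a_{e_1}$. So exactly one of the *end couples* $j_2,j_3$ is assigned by its decoded choice.

With the domains $D_\infty$, this pattern has positive probability in $\mathcal T$. The messages entering the five nodes come from disjoint subtrees, and $u_*$, $v_*-u_*$, $1-v_*$ and $\lambda^-$ are positive. The two internal domain conditions follow from the others.

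By (F1), there is $\gamma_0>0$ such that, for every large $T$, whp there are at least $\gamma_0n$ switches. An end couple determines its switch.

### D.2 Proof of Lemma 6

Choose $\gamma\le\gamma_0/3$ so that $|N_{2R}(Q)|\le\delta_1n/2$ whenever $|Q|\le2\gamma n$. Take $b$ and $\delta_2$ from Lemma 12.

**Bases.** Let $K_0$ contain all unsettled nodes, with $|K_0|\le\delta_2n/2$, and put $W_0=\overline{K_0}$. A *base* fixes three things: the flags of all agents, the choices of the agents in $W_0$, and the messages on the edges incident with $W_0$. It must use values in $D$ on the edges leaving $W_0$.

An *extension* to $W\supseteq W_0$ is a solution on $W\setminus W_0$ that agrees with the base. It gives the agents of $W\setminus W_0$ their decoded choices. The base is *sound* if every extension satisfies the constraint of each node $v$ with $N_2(v)\subseteq W$.

Fix a sound base. A literal with home $v$ is *live* if $Y_v$ meets $W_0$ or some solution on $Y_v$ makes it true. A literal that is not live is false in every extension covering $Y_v$. A choice of an agent $i$ is *possible* if $Y_i$ meets $W_0$ or the choice is decoded from some solution on $Y_i$.

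**Claim.** There is $\kappa>0$, independent of $T$ and of the base, with the following property. Take a refutation of size less than $2^{\kappa n}$ from local axioms, separable clauses $\mathcal S$, and unit clauses that are true in the base and whose balls lie in $K_0$. Then there are $C\in\mathcal S$, a set $Q$ of fewer than $\gamma n$ agents, and choices for $Q$, such that $C$ is false under the flags of the base whenever all other agents make possible choices.

*Proof of the claim.* Call a clause *wide* if its live literals have at least $\gamma n$ distinct homes. We first satisfy all wide clauses of the refutation.

Start with $K=K_0$. While $|K|\le\delta_2n$, Lemma 12 gives each wide clause at least $\gamma n/2$ such homes $v$ that are free for $K$ and have $|Y_v|\le b$. Each of these balls has at most $(\ell+1)^b$ vectors of choices. By averaging, some solution on some such ball satisfies at least a fraction
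$$p=\frac{\gamma}{2(1+\sigma+\rho)(\ell+1)^b}$$
of the remaining wide clauses. Add this ball to $K$ and adopt this solution.

We can do this $\lfloor\delta_2n/(2b)\rfloor$ times. For $\kappa=p\delta_2/(2b)$ and large $n$, we obtain a set $K_1$ with $|K_1|\le\delta_2n$ and an extension $\xi_1$ to $\overline{K_1}$. It makes a live literal of every wide clause true.

Now walk backwards from the empty clause. At a clause $C$ that is not wide, let $K$ be the union of $K_1$ and the balls of its live literals. We maintain an extension of $\xi_1$ to $\overline K$ that falsifies all these literals.

If $C$ was obtained by resolving on a variable with home $v$, use Lemma 11 to extend to $\overline{K\cup Y_v}$. One premise now has all its live literals false, so it is not wide. Move to that premise and restrict the extension. By the choice of $\gamma$, every set whose closure we take has at most $\delta_1n$ nodes.

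The walk ends at an axiom, which cannot be one of the unit clauses. Nor can it be a local axiom at a node $w$. In that case we could extend to cover $N_{2R}(w)$, obtaining a configuration that falsifies the axiom and satisfies the constraints in $N_R(w)$.

So the walk ends at some $C\in\mathcal S$. Let $Q$ be the homes of its live literals, with the choices given by the final extension. All literals at these agents are false. The remaining literals are unary and not live, so every possible choice falsifies them. ∎

**Part (i).** Fix $T$ so large that the preceding lemmas hold and at most $\delta_2n/4$ nodes are unsettled. By (F2), choose $\delta\le\kappa$ so that $|N_{T+R}(Z)|\le\delta_2n/4$ whenever $|Z|\le2\delta n$.

Let $B$ be the set of agents in blocking pairs of $M$. Let $K_0$ consist of the unsettled nodes, $N_T(B)$ and the balls of the literals in $U$. As the base, use the flags, choices and canonical messages of $M$. The canonical messages form a solution on the complement of $K_0$. Hence this is a base, and every choice made in $M$ is possible.

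The base is sound. In any extension, (H) holds at all covered hospitals and $x_e=a_eo_e$ at all covered agents. By Lemma 7(b), at each hospital whose neighbours are covered, the capacity is respected and $a$ indicates availability. So an agent outside $W_0$ has no blocking option, and an agent in $W_0$ has the same blocking options as in $M$.

Take $C$ and $Q$ from the claim. At least $(\gamma_0-3\gamma/2)n\ge3\gamma n/2$ switches have both end couples free for $K_0$ and outside $Q$. Since $R\ge2$, such a switch avoids $W_0$. So $M$ leaves one of its end couples $j$ unassigned.

It is also possible for $j$ to be assigned. Set its undecided incoming message to 1 and extend outwards over $Y_j$, which is a tree of settled nodes.

Starting from $M$, assign all these couples and give the agents of $Q$ their prescribed choices. The size rises by at least $3\gamma n$ and falls by less than $2\gamma n$. The resulting configuration is larger than $M$, has the same flags, and falsifies $C$.

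**Part (ii).** Let $K_0$ be the set of unsettled nodes. By Lemma 10 and (F2), a larger choice of $T$ gives $\ell\,|N_2(W_0)|\le\delta'n$. Choose all $o$-messages arbitrarily in $D$, compute the $a$-messages by (H), and keep the values on the edges incident with $W_0$. Leave the agents of $W_0$ unassigned, and flag all options of all agents in $N_2(W_0)$.

In any extension we have $x_e\le a_eo_e$, with equality at agents outside $W_0$. By Lemma 7(b), the base is sound. It has at most $k'$ flags, so no objective axiom of $\mathcal P(k',0)$ can be false under these flags. The claim excludes a refutation of size less than $2^{\kappa n}$. ∎

*Remark.* Some solvers hold the two objective totals in integer variables and propagate bounds on them. Substituting constants for these variables leaves separable explanations. Each follows from a prescribed number of flags and a one-sided bound on the size, and the proof excludes both sides. In (i), substitute the number of flags of $M$ and its size plus one. Unassigning end couples, instead of assigning them, falsifies $C$ at a smaller size. In (ii), add flags until there are $k'$. Then substitute the size of any vector of possible choices that assigns one end couple in each switch with free end couples.

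### D.3 Proof of Theorem 5

We first bound the number of almost-stable matchings. The calculation conditions on the scores of assigned residents, as in [19].

**Lemma 13.** For every $\varepsilon>0$ there is $\delta'>0$ such that whp at most $2^{\varepsilon n}$ matchings have at most $\delta'n$ blocking pairs.

*Proof.* Let every application draw its hospital independently. Our market is this one conditioned on an event of probability bounded away from zero, so it suffices to bound an expectation here.

Fix a set $B$ of agents that are allowed to block, and a vector $\chi$ of choices using $N$ applications. Reveal the hospitals and scores of these applications. Let $t_h$ be the worst chosen score at $h$ if $h$ is full, and 1 otherwise. Put $\tau=\frac1n\sum_ht_h$.

If capacities are respected, the other applications are available independently with probability $\tau$. So no agent outside $B$ blocks with probability
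$$w_\chi(\tau)=\prod_{i\notin B}\ \prod_{O\text{ preferred to }\chi_i}\bigl(1-\tau^{|O|}\bigr).$$
This function is nonincreasing in $\tau$. For fixed $y\in[0,1]$, the sum over the choices of an agent outside $B$ telescopes to 1. Hence
$$\sum_\chi w_\chi(y)\,y^{N(\chi)}\le(\ell+1)^{|B|}.\tag{1}$$

Let $\mathcal E_y$ be the event that capacities are respected and $\tau\le y$. Give each hospital a Poisson process of rate $\lambda=N/(ny)$ on $[0,1]$, and keep its first $c$ points, or all of them if there are fewer. The probability that exactly $N$ points are kept, with $\tau\le y$, equals
$$\frac{(\lambda n)^N}{N!}\,\mathbb E\bigl[e^{-\lambda n\tau}\mathbf 1_{\mathcal E_y}\bigr]\ \ge\ \frac{N^Ne^{-N}}{N!}\,y^{-N}\Pr[\mathcal E_y].$$
It follows that $\Pr[\mathcal E_y]\le3\sqrt{N+1}\,y^N$.

Cover $[1/n,1]$ by $O(n\log n)$ intervals $((1-1/n)y,\,y]$. Since $N=O(n)$, we have $(1-1/n)^{-N}=O(1)$. By (1), each interval contributes $O(\sqrt n)(\ell+1)^{|B|}$ to the expected count. The range $\tau\le1/n$ contributes $O(\sqrt n)\sum_\chi n^{-N(\chi)}=O(\sqrt n)$. Sum over all $B$ with $|B|\le\delta'n$ and apply Markov's inequality. ∎

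Let $\delta$ be as in Lemma 6. Take $\delta'\le\delta$ from Lemma 13 with $\varepsilon=\delta/4$. If $k>\delta'n$, Lemma 6(ii) gives the first alternative of Theorem 5. Otherwise there are at most $S=2^{\delta n/4}$ most-stable matchings. Consider a search of at most $S$ steps.

Call a stack *consistent* if it holds in the configuration of some most-stable matching. Call a decision *forced* if, for one of its signs, the axioms, the stack and that literal have a refutation of size at most $4S^2$.

A decision that leaves the stack consistent cannot be removed before a restart, by soundness of the stored clauses. An unforced decision cannot be removed either. The clause permitting its removal, together with the store and the later propagations, would give a refutation of size at most $4S^2$.

Between restarts, consider the unforced decisions made from consistent stacks. Each one halves, in expectation, the number of most-stable matchings that agree with the stack. The probability of making $j$ such decisions and remaining consistent is therefore at most $S2^{-j}$. Take a union bound over the restarts. Except with probability $S^22^{-\lfloor\delta n\rfloor}$, a successful stack has at most $\delta n$ unforced decisions.

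Suppose that the search succeeds with such a stack, finding $M$. Let $U$ be the set of its unforced decisions. Every other stacked literal can be derived from the axioms and the earlier literals in $O(S^2)$ steps.

Add the separable clause consisting of the negations of all unary stacked literals. We obtain a refutation of size $O(S^3)<2^{\delta n}$. The added clause is false only when all choices agree with $M$, and the objective axioms hold under the flags of $M$. This contradicts Lemma 6(i). Theorem 5 follows with $\delta/4$ in place of $\delta$. ∎

## Appendix E The efficiently solvable case

We prove Theorem 4(a), so suppose that $\theta<1$ and $u_*=v_*$.

Form a digraph on the messages. It has an arc from an argument of an equation to its output if changing that argument changes the output, for some values in $D$ of the other arguments. On arguments in $D$, each equation depends only on its in-neighbours.

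In $\mathcal T$, all domains $D_\infty$ are now singletons. Consider the expected numbers of arcs into an $a$-message and into an $o$-message. By the calculation in Lemma 9 and dominated convergence, they tend as $T\to\infty$ to
$$d\,|\varphi'(\lambda^+)|\qquad\text{and}\qquad\frac{|\partial_1\Lambda(u_*,u_*)|+|\partial_2\Lambda(u_*,u_*)|}{d}.$$
The product of these limits is $\theta$. Fix $T$ for which the product is below 1. As in Lemma 9, the expected number of directed paths of length $L$ into a message then decreases geometrically with $L$.

Let $X$ be the set of edges whose hospital sends some message that lies on a directed cycle. We claim that $\mathbb E|X|=O(1)$.

For a given edge, explore all ancestors of the messages arriving at its hospital. Also explore the bounded-depth neighbourhoods that determine the arcs. Let $Z$ be the number of nodes seen by this exploration in $\mathcal T$.

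The paths to two seen nodes form a tree with at most three unbranched paths. At all but $O(T)$ of its nodes an arc must be present, and these events use disjoint side subtrees. So $\mathbb EZ^2$ is at most a constant times a product of three convergent geometric series. The coupling with $G$ therefore fails with probability $O(\mathbb EZ^2/n)=O(1/n)$. When it succeeds, all ancestors point towards the hospital in a finite tree, and the edge is not in $X$. This proves the claim.

Next we show that some matching has at most $|X|$ blocking pairs. For $e\in X$, set $a_e$ to the minimum of its domain. Every directed cycle contains one of these messages, so the others can be computed in topological order. Give every agent its decoded choice.

Each $a_e$ is at most the value prescribed by (H), so capacities are respected. By Lemma 7(b), $a_e$ indicates availability for $e\notin X$. Every blocking option therefore contains an edge of $X$.

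The algorithm enumerates all sets $B$ of at most $|X|$ agents and all choices for them. It also enumerates all values of the messages sent from $N_T(B)$ and of the $a$-messages on $X$. In each case it computes the remaining messages in topological order and decodes the remaining choices. It keeps the best matching found.

For an optimal matching and its set $B$ of blocking agents, all canonical messages arriving at nodes outside $N_T(B)$ lie in $D$. So the correct guess reproduces that matching.

Whp every ball of radius $T+1$ has $O(\log n)$ edges. Indeed, its size is dominated by a fixed number of generations of a branching process with bounded exponential moments. The running time is thus $n^{O(|X|+1)}$. By Markov's inequality, $|X|=O(1/\varepsilon)$ with probability at least $1-\varepsilon/2$.

The same enumeration gives a certificate. Take $B$ to be the set of agents that have flags. Each canonical message is then a variable of radius 2, and the deductions of Lemma 7(c) are local axioms.

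Branch on the flags, using objective axioms to close every branch with too many. Derive the singleton domains of the messages sent at distance at least $T$ from $B$, by $T$ rounds of propagation. Branch on the guessed choices and messages, and propagate the rest. Each branch ends in a contradiction or in a full configuration, which violates a constraint or an objective bound. This search tree yields the required refutations, of size $n^{O(|X|+1)}$. ∎

## Appendix F Properties of the recursion

We prove Proposition 3. The functions $yf(y)=1-(1-y)^\alpha$ and $y^2g(y)=1-(1-y^2)^\beta$ are increasing, so
$$y|f'(y)|\le f(y),\qquad y|g'(y)|\le2g(y).\tag{2}$$
The function $\varphi$ has negative derivative and decreases from 1 to 0. Let $\psi$ be its inverse. Moreover, $\lambda\varphi(\lambda)=\mathbb E\min\{\mathrm{Po}(\lambda),c\}$ has positive derivative. Hence $\varphi(\lambda)\le c/\lambda$ and
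$$\omega(\lambda):=\lambda|\varphi'(\lambda)|/\varphi(\lambda)<1.$$

**Part (a).** Let $(u_t,v_t)$ be the iterates, and put $\Delta_t=(u_*-u_t,\,v_t-v_*)$. Integrating the derivative of $\Psi$ gives $\Delta_{t+1}=J_t\Delta_t$, where the $J_t$ are positive matrices tending to $J$. The vectors $\Delta_t$ are positive and tend to 0. Pairing them with a positive left eigenvector of $J$ shows that $\theta\le1$. It remains to consider $\theta=1$.

The fixed point equations are
$$\psi(u)=\sigma f(u)+2\rho v\,g(u),\qquad\psi(v)=\sigma f(v)+2\rho u\,g(v).$$
They are linear in $(\sigma,\rho)$. For $0<u<v<1$, their determinant $2\bigl(uf(u)g(v)-vf(v)g(u)\bigr)$ is negative. They therefore define $(\sigma,\rho)$ as a smooth function $\Gamma(u,v)$.

The Jacobian of $\Psi$ is conjugate to $J$ by $\mathrm{diag}(1,-1)$. If $u_*<v_*$ and $\theta=1$, it has eigenvalue 1, and implicit differentiation shows that $(u_*,v_*)$ is a critical point of $\Gamma$. By Sard's theorem, the corresponding parameters have measure zero.

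If $u_*=v_*=x$ and $\theta=1$, then
$$\psi(x)=\sigma f(x)+2\rho x\,g(x),\qquad|\psi'(x)|=\sigma|f'(x)|+2\rho\bigl(g(x)+x|g'(x)|\bigr).$$
By (2), the determinant of this system is at least $2xf(x)|g'(x)|>0$. So these parameters lie on a smooth curve, which also has measure zero.

**Part (b).** For $\rho\le1$, the map $\Psi$ takes its values in the square $[\varphi(\sigma\alpha+2\beta),1]^2$. Use logarithmic coordinates on this square. By (2), each absolute row sum of the Jacobian is at most
$$\max_{0\le\lambda\le\sigma\alpha+2\beta}\omega(\lambda)+O(\rho).$$
For small $\rho$ this is below 1. Then $\theta<1$ and the fixed point is unique. Since $(v_*,u_*)$ is also a fixed point, $u_*=v_*$.

**Part (c).** Put $\nu=\varphi(\sigma\alpha+1)$ and $A=c/(\rho\nu)$. For large $\beta$, the region $u\le A/\beta$, $v\ge\nu$ is invariant under $\Psi$. Indeed, in this region $g(u)\ge\beta/2$, and hence
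$$\Lambda(v,u)\ge\rho\nu\beta,\qquad\Lambda(u,v)\le\sigma\alpha+\frac{2\rho A}{\beta\nu^2}\le\sigma\alpha+1.$$
The region contains $(0,1)$, so $u_*\le A/\beta<\nu\le v_*$.

Write $J$ in logarithmic coordinates, which preserves its spectral radius, and call the resulting matrix $E$. Using (2), $|f'|\le\alpha^2$ and $|g'(u)|\le u\beta^2$, we obtain
$$E_{uu}\le\frac{u_*(\sigma\alpha^2+2\rho u_*\beta^2)}{\lambda^+}=O(1/\beta),\qquad E_{uv}\le1,$$
$$E_{vu}=\frac{2\rho u_*g(v_*)\,|\varphi'(\lambda^-)|}{v_*}=O(1/\beta),\qquad E_{vv}\le\omega(\lambda^-)+E_{vu}.$$
Since $\lambda^-\le\sigma\alpha+1$, the value $\omega(\lambda^-)$ is bounded away from 1. Hence $\theta<1$ for all sufficiently large $\beta$. ∎
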